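# The Uncertainty Order Needed for a Kalman Decomposition of Uncertain Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petersen's Kalman decomposition rests on the fact that the possibly controllable states form a linear subspace when the uncertainty is limited only by an integral quadratic constraint. This paper determines how far that fact extends to stable, norm bounded, linear time invariant uncertainties of limited order. For plants with $n$ states and $N$ independent full uncertainty blocks, consider the states which can be steered to zero arbitrarily quickly for some fixed uncertainty of total order at most $k$. These states form a subspace for every such plant if and only if $k\ge\lfloor N(2n-1)/(2N+1)\rfloor$. For stable plants, the threshold is $\lfloor Nn/(N+1)\rfloor$. The least order needed by one given state is NP-hard to approximate, even with one block.

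## 1 Introduction

The Kalman decomposition of a linear system exists because its controllable states and its unobservable states form subspaces. To extend it to uncertain systems, Petersen [10], [11] introduced possibly controllable states, which are meant to be those controllable for some value of the uncertainty. For one uncertainty block subject to an averaged integral quadratic constraint (IQC), he showed in [11] that these states form a subspace $\mathcal C$, and he derived a Kalman decomposition from this.

An IQC admits a very large class of uncertainties. In the proof of Theorem 6 of [11], the uncertainty acts during the first third of the time interval, and the energy needed to satisfy the constraint is supplied afterwards. By contrast, the uncertainty in the circuit example of [11] is a constant conductance. This paper asks how far the class of uncertainties can be narrowed before the decomposition is lost. We consider linear time invariant uncertainties and measure their complexity by their order.

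The closest earlier result is due to Corfmat and Morse [4]. They found the largest dimension of the controllable subspace that a constant feedback in one channel can produce at another channel. For several parameters, see [1], [7], [13]. Fixed modes of this kind are not removed by time invariant dynamic feedback; see [12]. However, possible controllability concerns the plant state only, so an uncontrollable mode may be carried by the state of the uncertainty. The idea of adding states to obtain controllability of the original ones appears in the work of Peruzzo, Baggio and Ticozzi [9] on structural output controllability of networks. Subspaces generated by a family of systems go back to [3], and other Kalman type decompositions are given in [2], [8]. To our knowledge, the order required by possible controllability has not been determined before.

Let $\mathcal C_k$ be the set of states which can be steered to zero arbitrarily quickly for some fixed stable uncertainty of gain at most one and order at most $k$. In the one block setting of [11], our main result says that $\mathcal C_k$ is a subspace for all plants with $n$ states exactly when
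$$k\ge\left\lfloor \frac{2n-1}{3}\right\rfloor .$$
For stable plants, the exact condition is $k\ge\lfloor n/2\rfloor$. We prove the corresponding results for any number of independent full blocks. We also find, for each plant, the least order of one uncertainty which serves all of $\mathcal C$. Finally, we show that it is NP-hard to distinguish states which need order zero from states which need order greater than $n^{1-\delta}$, for any fixed $\delta\in(0,1)$.

Section 2 contains the definitions, Section 3 recalls known results, and Section 4 treats fixed modes. The main results are proved in Section 5 and applied to the Kalman decomposition in Section 6. Examples and conclusions follow in Sections 7 and 8.

## 2 Problem Formulation

The plants studied here have the form
$$
\begin{aligned}
\dot x&=Ax+Bu+\sum_{j=1}^N B_j\xi_j;\\
z_j&=C_jx+D_ju,\qquad j=1,\dots,N;\\
y&=Cx+\sum_{j=1}^N E_j\xi_j .
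\end{aligned}\tag{1}
$$
Here $x\in\mathbf R^n$, and the other signals have arbitrary finite dimensions. The system of [11] is the case $N=1$.

*System Uncertainty.* An uncertainty $\Delta$ consists of $N$ real systems
$$
\dot w_j=F_jw_j+J_jz_j,\qquad \xi_j=K_jw_j+L_jz_j,\qquad w_j(0)=0, \tag{2}
$$
with transfer functions $\Delta_j(s)$. Its *order* is $\sum_j\dim w_j$. It is *admissible* if every $F_j$ is Hurwitz and $\|\Delta_j\|_\infty\le1$. An admissible uncertainty satisfies the IQC of [11] on every interval. An uncertainty of order zero is denoted by $L$.

Write $\hat B=[B_1\cdots B_N]$, stack the $C_j$ and $D_j$ into $\hat C$ and $\hat D$, and let $F,J,K,L$ be block diagonal. The interconnection of (1) and (2) has state $(x,w)$ and matrices
$$
A_\Delta=\begin{bmatrix}A_L&\hat BK\\ J\hat C&F\end{bmatrix},\qquad
B_\Delta=\begin{bmatrix}B_L\\ J\hat D\end{bmatrix},
$$
where $A_L=A+\hat BL\hat C$ and $B_L=B+\hat BL\hat D$. Its controllable subspace is denoted by $\mathcal R_\Delta$. We put $\Pi(x,w)=x$.

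**Definition 1.** A state $x_0$ is *controllable for $\Delta$ on $[0,T]$* if some $u\in\mathbf L_2[0,T]$ takes $(x_0,0)$ to a state with $x(T)=0$. The set of states having this property for all sufficiently small $T>0$ is denoted by $\mathcal C(\Delta)$. The union of the sets $\mathcal C(\Delta)$ over all admissible $\Delta$ of order at most $k$ is denoted by $\mathcal C_k$.

As in [11], the terminal condition involves the plant state only. In $\mathcal C_k$, the uncertainty may depend on $x_0$ but not on $T$. Uncertainties depending on $T$ are treated in Theorem 4(c).

**Definition 2.** Let $\mathcal C$ be the smallest subspace which, for every $L$, is $A_L$-invariant and contains the range of $B_L$. Equivalently, it is the smallest $A$-invariant subspace $\mathcal V$ containing the range of $B$ such that, for every $j$,
$$
C_j\mathcal V\neq0\ \text{ or }\ D_j\neq0\quad\Longrightarrow\quad \operatorname{range}B_j\subset\mathcal V. \tag{3}
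$$
Block $j$ is *active* if $C_j\mathcal C\ne0$ or $D_j\neq0$. We define
$$\nu=\max_L\dim\mathcal R_L,\qquad \rho=\dim\mathcal C-\nu,$$
and call $\rho$ the *defect* of the plant.

Note that $\nu\ge1$ unless $\mathcal C=\{0\}$.

## 3 Existing Results

For $N=1$, let $H(s)=C_1(sI-A)^{-1}B+D_1$ and $G(s)=C(sI-A)^{-1}B_1+E_1$.

**Theorem 1** ([11], Theorems 1, 2, 5 and 6). *Let $N=1$, with the uncertainty described by an averaged IQC. The differentially possibly controllable set is the controllable subspace of $(A,B)$ if $H\equiv0$, and of $(A,[B\ B_1])$ otherwise. On a sufficiently short interval, the robustly unobservable set $\mathcal U$ is the unobservable subspace of $(C,A)$ if $G\equiv0$, and of $([C'\ C_1']',A)$ otherwise.*

Thus for $N=1$, the subspace $\mathcal C$ of Definition 2 is the possibly controllable set of [11].

We also use two standard facts about a pair $(A,B)$; e.g., see [5].

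- The *uncontrollable polynomial* is the characteristic polynomial of $A$ modulo the controllable subspace. It equals the monic greatest common divisor of the maximal minors of $[sI-A\ \ B]$.
- For a polynomial vector $u(s)=\sum u_ls^l$, the equation $(sI-A)x(s)=Bu(s)-x_0$ has a polynomial solution if and only if $x_0=\sum A^lBu_l$. We call this the remainder theorem.

## 4 Preliminary Results on Fixed Modes

**Observation 1.** A state $x_0$ is controllable for $\Delta$ on $[0,T]$ exactly when
$$\Pi e^{A_\Delta T}(x_0,0)\in\Pi\mathcal R_\Delta. \tag{4}$$
The subspace on which $x\in\mathcal C$ and $w_j=0$ for all inactive $j$ is $A_\Delta$-invariant and contains the range of $B_\Delta$. Letting $T\to0$ in (4), we therefore obtain
$$\mathcal C(\Delta)\subset\Pi\mathcal R_\Delta\subset\mathcal C .$$
Moreover, $\mathcal C(\Delta)=\mathcal C$ if and only if $\Pi\mathcal R_\Delta=\mathcal C$. In that case (4) holds for all $x_0\in\mathcal C$ and all $T>0$.

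Restricting the plant to $\mathcal C$ and deleting the inactive blocks leaves $\mathcal C_k$, $\nu$ and $\rho$ unchanged. The resulting plant is *reduced*, meaning that $\mathcal C=\mathbf R^n$ and all blocks are active. In this section the plant is assumed to be reduced.

Define the rational matrices
$$X(s,L)=(sI-A_L)^{-1}B_L,\qquad H_j(s,L)=C_jX(s,L)+D_j .$$
The derivative of $X$ when $L_j$ moves in a direction $M$ is
$$\partial X=(sI-A_L)^{-1}B_jMH_j. \tag{5}$$

**Lemma 1.** *No $H_j$ is identically zero, and $\mathcal C_0$ spans $\mathcal C$.*

*Proof.* Let $\mathcal J=\{j:H_j\not\equiv0\}$. Let $\mathcal V$ be the smallest $A$-invariant subspace containing the ranges of $B$ and of the $B_j$ with $j\in\mathcal J$.

Suppose constant matrices $c,d$ satisfy $cX+d\equiv0$. Setting $L=0$ gives $d=0$ and $c(sI-A)^{-1}B\equiv0$. Since $M$ in (5) is arbitrary, we also get $c(sI-A_L)^{-1}B_j\equiv0$ for $j\in\mathcal J$. Hence $c\mathcal V=0$.

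Apply this to $(c,d)=(C_i,D_i)$ for $i\notin\mathcal J$. It shows that $\mathcal V$ satisfies (3), so $\mathcal V=\mathbf R^n$. Any block $i\notin\mathcal J$ would then be inactive, so there is no such block.

Finally, $\mathcal C(L)=\mathcal R_L$. If $\eta$ is orthogonal to $\mathcal C_0$, then $\eta'X$ vanishes for an open set of $L$, and hence identically. Thus $\eta'\mathcal V=0$ and $\eta=0$. $\Box$

The next lemma is a version of the fixed mode results of [1], [4], [7], [12]. We include a proof because we need multiplicities and feedthrough terms.

**Lemma 2.** *There is a monic polynomial $\varphi(s)$ of degree $\rho$ with the following properties.*

1. *It divides the uncontrollable polynomial of $(A_L,B_L)$ for every $L$, with equality outside a proper algebraic set.*
2. *Both $\alpha=\det(sI-A_L)/\varphi$ and $Z=\alpha X$ are polynomial in $(s,L)$.*

*Furthermore, $\dim\mathcal R_\Delta\le\nu+k$ for every $\Delta$ of order $k$.*

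*Proof.* By Lemma 1, we may choose coordinates for each $z_j$ in which no row of $H_j$ is identically zero. Let $\varphi$ be the greatest common divisor in $\mathbf R[s,L]$ of the maximal minors of
$$Q(s,L)=[sI-A_L\ \ B_L].$$
It divides $\det(sI-A_L)$, so it can be taken monic in $s$.

Each entry $\ell$ of each $L_j$ enters $Q$ through a matrix of rank at most one. Thus every minor has degree at most one in $\ell$. If $\varphi$ depended on $\ell$, the quotients of the minors by $\varphi$ would not, and by Cramer's rule neither would $X$. Then (5) would force the column of $B_j$ associated with $\ell$ to vanish. This makes $Q$ independent of $\ell$, a contradiction. Hence $\varphi=\varphi(s)$, and property 2 follows from Cramer's rule.

By Gauss's lemma, the quotients are coprime in $\mathbf R(L)[s]$. Some polynomial combination of them is therefore a nonzero polynomial in $L$ alone. They remain coprime wherever this polynomial is nonzero. This proves property 1 and shows that $\deg\varphi=n-\nu=\rho$.

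For the last assertion, first suppose that no root $\lambda$ of $\varphi$ is an eigenvalue of $F$. Then $sI-F$ is invertible over the ring of rational functions with no pole at $\lambda$. Row and column operations over this ring take $[sI-A_\Delta\ \ B_\Delta]$ to $\operatorname{diag}(Q(s,\Delta(s)),I_k)$. The maximal minors of the latter are multiples of $\varphi$ in this ring. As this holds for each root $\lambda$, $\varphi$ divides the uncontrollable polynomial of $(A_\Delta,B_\Delta)$. Hence $\dim\mathcal R_\Delta\le n+k-\rho=\nu+k$. The general case follows by perturbing $F$, since rank cannot increase in a limit. $\Box$

We now fix a constant $L^0$ for which equality holds in property 1 and all $H_j(\cdot,L^0)$ are nonzero. Its norm can be taken arbitrarily small, and we take it less than one. Put
$$A_0=A_{L^0},\qquad B_0=B_{L^0},\qquad \mathcal R=\mathcal R_{L^0}.$$
Let $\pi$ be the quotient map onto $\mathbf R^n/\mathcal R$. Let $\bar A$ be the map induced there by $A_0$; its characteristic polynomial is $\varphi$. Choose vectors $g_j$ and $u_*$ such that all of the polynomials
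$$q_j(s)=\alpha(s,L^0)\,g_j'H_j(s,L^0)u_*$$
are nonzero. They have degree at most $\nu$, because $H_j$ is proper.

For a polynomial vector $p(s)=\sum p_ls^l$ and $0\le j\le N$, write
$$[p]_j=\sum_l A_0^lB_jp_l .$$
Then $[qp]_j=q(A_0)[p]_j$ for every scalar polynomial $q$.

**Lemma 3.** *For $1\le j\le N$, we have $q_j(\bar A)\pi B_j=0$. The subspaces $\mathcal W_j=\{\pi[p]_j:\deg p<\nu\}$ are $\bar A$-invariant, and their sum is $\mathbf R^n/\mathcal R$.*

*Proof.* Differentiate the polynomial matrix $Z=\alpha X$ at $L^0$ and apply $\pi$. Since $\pi X(s,L^0)=0$, equation (5) shows that
$$\alpha(s,L^0)(sI-\bar A)^{-1}\pi B_jMH_j(s,L^0)$$
is polynomial for every $M$. Hence $q_j(s)(sI-\bar A)^{-1}\pi B_j$ is polynomial. Its strictly proper part is $(sI-\bar A)^{-1}q_j(\bar A)\pi B_j$, which proves the first assertion.

Since $\deg q_j\le\nu$, it follows that $\mathcal W_j$ is the controllable subspace of $(\bar A,\pi B_j)$. These subspaces sum to the whole quotient because $(A_0,[B_0\ \hat B])$ is controllable for a reduced plant. $\Box$

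## 5 Main Results on the Order of the Uncertainty

### 5.1 Upper Bounds

In the proofs of Theorems 2 and 3, we may assume that the plant is reduced. In the constructions we absorb $L^0$ into the plant, so that $\xi_j$ stands for $\xi_j-L_j^0z_j$.

**Theorem 2.** *The least order of an admissible $\Delta$ with $\mathcal C(\Delta)=\mathcal C$ is $\rho$. This order can be attained with arbitrarily small gain.*

*Proof.* Observation 1 and Lemma 2 show that the order is at least $\rho$.

Call a number $f<0$ *regular* if it is neither an eigenvalue of $A_0$ nor a root of any $q_j$. Given distinct regular numbers $f_1,\dots,f_k$, block indices $j_1,\dots,j_k$ and vectors $\kappa_1,\dots,\kappa_k$, consider the uncertainty with scalar states
$$
\dot v_i=f_iv_i+g_{j_i}'z_{j_i},\qquad \xi_j=\epsilon\sum_{i:\,j_i=j}\kappa_iv_i. \tag{6}
$$
It is admissible for small $\epsilon$.

At $\epsilon=0$, the number $f_i$ is a simple eigenvalue of $A_\Delta$. Its right eigenvector is $(0,e_i)$, and its left eigenvector is $(g_{j_i}'C_{j_i}(f_iI-A_0)^{-1},\,e_i')$. The product of the latter with $B_\Delta$ is $g_{j_i}'H_{j_i}(f_i,L^0)\ne0$.

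For small $\epsilon$, the perturbed eigenvalue $\hat f_i$ therefore remains simple and controllable. Its right eigenvector $(x^i,v^i)$ depends smoothly on $(\epsilon,\kappa)$ and lies in $\mathcal R_\Delta$. The first block row of the eigenvector equation gives $x^i=\epsilon\hat x_i$, where
$$\hat x_i(\epsilon,\kappa)=(\hat f_iI-A_0)^{-1}\sum_lB_{j_l}\kappa_lv^i_l .$$
This function is smooth, and
$$
\hat x_i\in\Pi\mathcal R_\Delta\ \text{ for small }\epsilon\ne0,\qquad
\hat x_i(0,\kappa)=(f_iI-A_0)^{-1}B_{j_i}\kappa_i. \tag{7}
$$

Take $k=\rho$. We can choose the triples $(f_i,j_i,\kappa_i)$ successively so that $\mathcal R$ and the vectors $\hat x_i(0,\kappa)$ span $\mathbf R^n$. Indeed, if $\eta\neq0$ is orthogonal to the span obtained so far, then $\eta'(sI-A_0)^{-1}B_j\not\equiv0$ for some $j\ge1$. This function is nonzero at some unused regular number.

The subspace $\Pi\mathcal R_\Delta$ also contains the columns of $\Pi A_\Delta^lB_\Delta$, which tend to those of $A_0^lB_0$ as $\epsilon\to0$. Thus $\Pi\mathcal R_\Delta=\mathbf R^n$ for small $\epsilon\neq0$, and Observation 1 completes the proof. $\Box$

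The defect can be as large as $n-1$. A single state can be served by a smaller uncertainty when $\nu$ is small.

**Theorem 3.** *Let $\mathcal C\ne\{0\}$ and $x_0\in\mathcal C$.*

*(a) The state $x_0$ belongs to $\mathcal C_k$ for $k=N(2\nu-1)$.*

*(b) If $A$ is Hurwitz, then $x_0$ belongs to $\mathcal C_k$ for $k=N\nu$.*

*(c) For each $T>0$, there is an admissible $\Delta$ of order at most $N\nu$ for which $x_0$ is controllable on $[0,T]$.*

*Proof.* By Lemma 3, there are polynomial vectors $p_j$ with
$$x_0-\sum_{j=1}^N[p_j]_j\in\mathcal R,\qquad \deg p_j<\nu. \tag{8}$$

*Part (a).* We first use filters to make every uncertainty input scalar, and then apply Theorem 2.

Let $d_j(s)=\prod_{i=1}^{\nu-1}(s-f_{ji})$, where all the $f_{ji}$ are distinct and regular. Expand $p_j/d_j=\beta_{j0}+\sum_i\beta_{ji}/(s-f_{ji})$, and append to the plant the filters
$$\dot v_{ji}=f_{ji}v_{ji}+\tilde\xi_j,\qquad \xi_j=\beta_{j0}\tilde\xi_j+\sum_i\beta_{ji}v_{ji}.$$
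The variable $\tilde x=x+\sum_{j,i}(A_0-f_{ji}I)^{-1}B_j\beta_{ji}v_{ji}$ satisfies
$$\dot{\tilde x}=A_0\tilde x+B_0u+\sum_jd_j(A_0)^{-1}[p_j]_j\,\tilde\xi_j .$$

Regard this as a new plant with state $(\tilde x,v)$, uncertainty inputs $\tilde\xi_j$ and the same uncertainty outputs $z_j$. Every block is active, since its transfer function from $u$ to $z_j$ is $H_j(s,L^0)\not\equiv0$. The spectra of $A_0$ and the filters are disjoint, so its subspace from Definition 2 is
$$\tilde{\mathcal C}=\mathcal V\oplus\mathbf R^{N(\nu-1)}.$$
Here $\mathcal V$ is the smallest $A_0$-invariant subspace containing $\mathcal R$ and the $N$ vectors $[p_j]_j$. By (8), $(x_0,0)\in\tilde{\mathcal C}$. Since $q_j(\bar A)\pi[p_j]_j=0$, we have $\dim(\mathcal V/\mathcal R)\le N\nu$.

Restrict the new plant to $\tilde{\mathcal C}$, and mark its data with tildes. By Lemma 2 at $\tilde L=0$, the polynomial $\tilde\varphi$ divides $\chi\prod_jd_j$, where $\chi$ is the characteristic polynomial of $\bar A$ on $\mathcal V/\mathcal R$.

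**Claim.** No $f=f_{ji}$ is a root of $\tilde\varphi$.

To see this, take $\tilde L_j=g_j'$ and all other blocks zero. Suppose $\eta'[fI-\tilde A_{\tilde L}\ \ \tilde B_{\tilde L}]=0$. The vector $\omega=((fI-A_0)^{-1}B_0u_*,0)$ lies in $\tilde{\mathcal C}$ and satisfies
$$(fI-\tilde A_{\tilde L})\omega-\tilde B_{\tilde L}u_*=-\tilde B_j\,g_j'H_j(f,L^0)u_* .$$
Since $f$ is regular, it follows that $\eta'\tilde B_j=0$. Hence $\eta'(fI-\tilde A)=0$, so $\eta'$ is a multiple of the coordinate functional $v_{ji}$. That functional takes the value one on $\tilde B_j$. Thus $\eta=0$, and the claim follows from Lemma 2.

Consequently, $\tilde\rho\le N\nu$. By Theorem 2, there is an uncertainty $\tilde\Delta$ of this order and arbitrarily small gain for which $(\tilde x,v)$ can be steered from $(x_0,0)$ to zero on every interval. The uncertainty $\Delta_j=L_j^0+(p_j/d_j)\tilde\Delta_j$ for the original plant is then admissible and allows $x(T)=0$. Its order is at most $N(\nu-1)+N\nu$.

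*Part (b).* Factor $q_j=q_j^-q_j^+$, where $q_j^-$ is monic and Hurwitz, and $q_j^+$ has no roots in the open left half plane. Let $k_j=\deg q_j^-\le\nu$. Since $\varphi$ divides $\det(sI-A)$, the map $\bar A$ is Hurwitz. Hence $q_j^+(\bar A)$ is invertible, and Lemma 3 gives $q_j^-(\bar A)\pi B_j=0$.

It follows that (8) remains true when each $p_j$ is replaced by
$$\xi_j(s)=p_j+q_j^-r_j,\qquad \deg r_j<\nu-k_j .$$
The map $u\mapsto[u]_0$ takes the polynomial vectors of degree less than $\nu$ onto $\mathcal R$. By the remainder theorem, we can therefore choose polynomial vectors $x(s),u(s)$ of degree less than $\nu$, depending affinely on $r=(r_j)$, such that
$$(sI-A_0)x=B_0u+\sum_jB_j\xi_j-x_0. \tag{9}$$
Put $\gamma_j(r)=g_j'(C_jx+D_ju)$. Now add $\epsilon^{-1}(Z(s,L^0)u_*,\,\alpha(s,L^0)u_*)$ to $(x,u)$. This preserves (9) and gives
$$g_j'z_j=\epsilon^{-1}\bigl(q_j+\epsilon\gamma_j(r)\bigr).$$

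We choose $r$ so that the unstable part of this polynomial is cancelled by $\xi_j$. Consider the equations
$$
d_jh_j=q_j+\epsilon\gamma_j(r),\qquad h_j\psi_j-q_j^-r_j=p_j,\qquad 1\le j\le N. \tag{10}
$$
The unknowns are $r_j$, a monic $d_j$ of degree $k_j$, a scalar $h_j$ of degree at most $\nu-k_j$, and a vector $\psi_j$ of degree less than $k_j$.

At $\epsilon=0$, the first equation has the solution $(d_j,h_j)=(q_j^-,q_j^+)$. On the indicated spaces of polynomials, the linear maps
$$(\delta d,\delta h)\mapsto q_j^+\delta d+q_j^-\delta h,\qquad (\psi,r)\mapsto q_j^+\psi-q_j^-r$$
are injective, because $q_j^\pm$ are coprime and $\delta d,\psi$ have degree less than $k_j$. Counting dimensions shows that they are bijective. Thus (10) has a solution at $\epsilon=0$ whose Jacobian is block triangular and invertible. The implicit function theorem gives a nearby solution for small $\epsilon\neq0$.

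For such $\epsilon$, each $d_j$ is Hurwitz and
$$\Delta_j=L_j^0+\epsilon\,\psi_jg_j'/d_j$$
is admissible. Realize its dynamic part with $k_j$ states, scalar input $g_j'z_j$ and $\det(sI-F_j)=d_j$. Since $g_j'z_j=d_jh_j/\epsilon$, the vector $w_j(s)=(sI-F_j)^{-1}J_jz_j(s)$ is polynomial, and $K_jw_j=h_j\psi_j=\xi_j$. Together with (9), this gives the polynomial identity
$$(sI-A_\Delta)(x,w)=B_\Delta u-(x_0,0).$$
Hence $(x_0,0)\in\mathcal R_\Delta$, so $x_0\in\mathcal C(\Delta)$. The order is $\sum_jk_j\le N\nu$.

*Part (c).* Use (6) with $\nu$ states in each block. By (4) and (7), it suffices to solve
$$
\sum_{l<\nu}\Pi A_\Delta^lB_\Delta u_l+\sum_i\hat x_i(\epsilon,\kappa)=\Pi e^{A_\Delta T}(x_0,0) \tag{11}
$$
for $(u_l)$ and $\kappa$, with $\kappa$ bounded as $\epsilon\to0$.

At $\epsilon=0$, the right side is the constant $e^{A_0T}x_0$ and the left side is linear in the unknowns. The first sum ranges over $\mathcal R$. By partial fractions, the terms of the second sum belonging to block $j$ range over the vectors
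$$\Bigl(\prod_{i:\,j_i=j}(f_iI-A_0)\Bigr)^{-1}[p]_j,\qquad \deg p<\nu .$$
Their images under $\pi$ fill $\mathcal W_j$. By Lemma 3, the linear map is onto $\mathbf R^n$. The implicit function theorem now solves (11) for small $\epsilon\ne0$. $\Box$

### 5.2 Matching Lower Bounds

Choose distinct real numbers $\lambda_1,\dots,\lambda_\mu$. For each block, choose integers with $0\le a_j<b_j\le\mu$, or else $a_j=b_j=0$. Consider the following plant with scalar $u$ and $\xi_j=(\xi_{j1},\xi_{j2})$:
$$
\begin{aligned}
\dot\zeta_i&=\lambda_i\zeta_i+u, &&1\le i\le\mu;\\
\dot x^{j1}_i&=\lambda_ix^{j1}_i+\xi_{j1}, &&1\le i\le a_j;\\
\dot x^{j2}_i&=\lambda_ix^{j2}_i+\xi_{j2}, &&1\le i\le b_j;\\
z_j&=u .
\end{aligned}\tag{12}
$$
It has $n=\mu+\sum_j(a_j+b_j)$ states, and $\mathcal C=\mathbf R^n$. Let $x_0$ be the state with
$$
\zeta=0,\qquad x_i^{j1}=1,\qquad x_i^{j2}=\begin{cases}0,&i\le a_j;\\ 1,&i>a_j.\end{cases}
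$$
Let $x_0^*$ be the state with $x_1^{j2}=1$ whenever $b_j>0$, and all other entries zero.

**Lemma 4.** *Let $\Delta$ be admissible for (12). Each of the following implies that $\dim w_j\ge a_j+b_j$ for all $j$.*

*(a) All $\lambda_i$ are positive and $x_0\in\mathcal C(\Delta)$.*

*(b) All $a_j$ are zero and $x_0\in\mathcal C(\Delta)$.*

*(c) All $\lambda_i$ are positive, all $a_j$ are zero, and $x_0^*$ is controllable for $\Delta$ on some interval.*

*Proof.* Fix a block with $b_j>0$, drop the index $j$, and let $k=\dim w$. For $c=1,2$, let $K^c$ and $L^c$ be the rows of $K$ and $L$. Define
$$d(s)=\det(sI-F),\qquad P_c(s;w)=K^c\operatorname{adj}(sI-F)\,w .$$
The polynomial $P_c(\cdot;w)$ has degree less than $k$. Direct differentiation shows that
$$\theta=d(\lambda_i)x_i^c+P_c(\lambda_i;w)-\bigl(d(\lambda_i)L^c+P_c(\lambda_i;J)\bigr)\zeta_i$$
satisfies $\dot\theta=\lambda_i\theta$ for every input. Since $\zeta(0)=0$ and $w(0)=0$, a trajectory whose plant state vanishes at time $T$ satisfies
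$$P_c(\lambda_i;w(T))=e^{\lambda_iT}d(\lambda_i)x_i^c(0). \tag{13}$$
Also, $d(\lambda_i)\neq0$ whenever $\lambda_i>0$, because $F$ is Hurwitz.

In case (c), equation (13) shows that $P_2(\cdot;w(T))$ is nonzero and has $b-1$ roots. Hence $k\ge b$.

For the other cases, let $Y:\mathbf R^k\to\mathbf R^{a+b}$ send $w$ to the numbers $P_c(\lambda_i;w)$, indexed like the states $x_i^c$. Its range contains the vector on the right of (13) for all small $T$. The functions $e^{\lambda_iT}$ are linearly independent. Hence, for each $i$ separately, the range contains the vector with entries $d(\lambda_i)x_i^c(0)$ at index $i$ and zeros elsewhere.

In case (b), suppose that $k<b$. Then $d(\lambda_i)\ne0$ for some $i\le b$. So some $P_2(\cdot;w)$ is nonzero at $\lambda_i$ and vanishes at the other $b-1$ points. This contradicts its degree being less than $k$.

In case (a), the range of $Y$ contains the unit vectors at positions $(1,i)$ for $i\le a$ and $(2,i)$ for $i>a$. The one at $(2,b)$ supplies a nonzero polynomial $P_2(\cdot;w)$ which vanishes at $\lambda_1,\dots,\lambda_a$. By the resolvent identity, $P_2(\lambda_i;w)=0$ implies
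$$P_2\bigl(s;(F-\lambda_iI)^{-1}w\bigr)=\frac{P_2(s;w)}{s-\lambda_i}.$$
For any $i\le a$, we can thus divide out the root $\lambda_i$ completely. This gives a vector $\tilde w$ such that $P_2(\cdot;\tilde w)$ is nonzero at $\lambda_i$ and zero at the other points among $\lambda_1,\dots,\lambda_a$. Subtracting multiples of the unit vectors already found, we see that the range also contains the unit vector at $(2,i)$. Hence $Y$ is onto and $k\ge a+b$. $\Box$

**Theorem 4.** *Fix $n,N\ge1$, and put*
$$k_*=\left\lfloor\frac{N(2n-1)}{2N+1}\right\rfloor,\qquad k_{**}=\left\lfloor\frac{Nn}{N+1}\right\rfloor .$$
*For a plant (1), the set $\mathcal C_k$ is a subspace if and only if it equals $\mathcal C$. Among plants with $n$ states and $N$ blocks, the following hold.*

*(a) The set $\mathcal C_k$ is a subspace for every plant if and only if $k\ge k_*$.*

*(b) The set $\mathcal C_k$ is a subspace for every plant with $A$ Hurwitz if and only if $k\ge k_{**}$.*

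*(c) Fix $T>0$. Every state in the subspace $\mathcal C$ of every plant is controllable on $[0,T]$ for some admissible uncertainty of order at most $k$ if and only if $k\ge k_{**}$.*

*Proof.* The first assertion follows from Lemma 1, since $\mathcal C_0\subset\mathcal C_k\subset\mathcal C$.

For sufficiency, let $k_0$ be the least order needed by a given nonzero state of $\mathcal C$. Theorem 2 gives $k_0\le n-\nu$ in all three cases. In case (a), Theorem 3 gives $k_0\le N(2\nu-1)$, and hence
$$(2N+1)k_0\le2N(n-\nu)+N(2\nu-1)=N(2n-1).$$
In cases (b) and (c), it gives $k_0\le N\nu$, and hence $(N+1)k_0\le Nn$.

For necessity in (a), put $\mu=n-k_*\ge1$. The definition of $k_*$ gives $k_*\le N(2\mu-1)$. Write $k_*=\sum_jk_j$ with $0\le k_j\le2\mu-1$. In (12), take
$$b_j=\min(k_j,\mu),\qquad a_j=k_j-b_j,\qquad \lambda_i=i .$$
This plant has $n$ states, and Lemma 4(a) gives $x_0\notin\mathcal C_k$ for $k<k_*$.

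For (b) and (c), put $\mu=n-k_{**}\ge1$, so that $k_{**}\le N\mu$. Take $a_j=0$, and choose $b_j\le\mu$ with sum $k_{**}$. Then apply Lemma 4(b) with $\lambda_i=-i$, or Lemma 4(c) with $\lambda_i=i$. $\Box$

*Remark.* The gap between (a) and (b) comes from the stability of the uncertainty. The construction for stable plants places poles of $\Delta$ near the fixed modes. An admissible uncertainty cannot do this when those modes lie in the open right half plane.

### 5.3 The Order Needed by a Given State

**Theorem 5.** *Fix $\delta\in(0,1)$. Given a plant with integer matrices and an integer state $x_0\in\mathcal C$, it is NP-hard to distinguish the case $x_0\in\mathcal C_0$ from the case in which $x_0\notin\mathcal C_k$ for all $k\le n^{1-\delta}$. This holds with $N=1$, $u\in\mathbf R^2$ and $z=u$.*

*Proof.* We reduce from PARTITION, which is NP-complete [6]. Given positive integers $c_1,\dots,c_M$, it asks whether $\sum c_it_i=0$ for some $t_i\in\{-1,1\}$.

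Let $\Lambda$ be a real $2M\times2$ matrix with rows $\Lambda_i$. Require each of the following $4M+1$ matrices to be singular, where $1\le i\le M$:
$$
\begin{bmatrix}\Lambda_i\\(1,0)\end{bmatrix},\ 
\begin{bmatrix}\Lambda_{M+i}\\(0,1)\end{bmatrix},\ 
\begin{bmatrix}\Lambda_i+\Lambda_{M+i}\\(1,1)\end{bmatrix},\ 
\begin{bmatrix}\Lambda_i+(0,1)\\ \Lambda_{M+i}+(1,0)\end{bmatrix},\ 
\begin{bmatrix}\sum_l c_l\Lambda_l\\(0,1)\end{bmatrix}.
$$
The first three types force $\Lambda_i=(t_i,0)$ and $\Lambda_{M+i}=(0,t_i)$. The last two then say that $t_i^2=1$ and $\sum c_it_i=0$. Thus the requirements can be met exactly when the instance has a solution.

Write these matrices as $P_e+S_e\Lambda$. For each $e$, introduce $R$ copies of the subsystem
$$
\dot x_\lambda=\lambda x_\lambda+\begin{bmatrix}(1,2)\\P_e\end{bmatrix}u+M\begin{bmatrix}0\\S_e\end{bmatrix}\xi,\qquad x_\lambda(0)=(1,0,0)'.
$$
Use a different $\lambda\in\{1,\dots,R(4M+1)\}$ for every copy, and put $z=u$. Then $n=3R(4M+1)$.

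Since the $\lambda$ are distinct, $\mathcal C$ is the direct sum of the ranges of the subsystem input matrices. The same holds for $\mathcal R_L$ after substituting $\xi=Lu$. Each requirement can be met individually, with respective kernel vectors
$$(0,1)',\quad(1,0)',\quad(1,-1)',\quad(1,-t_i)',\quad(1,0)',$$
where $t_i=\pm1$. None of these is annihilated by $(1,2)$, so $x_0\in\mathcal C$. If the instance has a solution, the corresponding $L=\Lambda/M$ is admissible, and the same vectors show that $x_0\in\mathcal R_L$.

Conversely, suppose that $x_0\in\mathcal C(\Delta)$ for an admissible $\Delta$ of order $k<R/3$. In each copy,
$$
\theta=x_\lambda+M\begin{bmatrix}0\\S_e\end{bmatrix}K(\lambda I-F)^{-1}w
\quad\text{satisfies}\quad
\dot\theta=\lambda\theta+\begin{bmatrix}(1,2)\\P_e+MS_e\Delta(\lambda)\end{bmatrix}u .
$$
Call the copy *bad* if $P_e+MS_e\Delta(\lambda)$ is nonsingular. For a bad copy, some row $\eta'$ with first entry one annihilates the last input matrix, so $\eta'\theta(T)=e^{\lambda T}$. When $x(T)=0$, this expresses $e^{\lambda T}$ as a fixed linear function of $w(T)\in\mathbf R^k$. By the independence of the exponentials, at most $k$ copies are bad.

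Each function $\det(P_e+MS_e\Delta(s))$ thus has at least $R-k>2k$ zeros. Its numerator has degree at most $2k$, so it vanishes identically. Hence $\Lambda=M\Delta(1)$ meets all the requirements, and the instance has a solution.

The choice $R=(9(4M+1))^{\lceil1/\delta\rceil}$ gives a polynomial time reduction with $R/3>n^{1-\delta}$. $\Box$

## 6 Kalman Decompositions

We return to $N=1$, where the decomposition of [11] is determined by the two subspaces $\mathcal C$ and $\mathcal U$. Let $\mathcal U(\Delta)$ be the set of $x_0$ for which (1), (2) with $u\equiv0$ gives $y\equiv0$. We say that $\Delta$ *realizes* the decomposition if $\mathcal C(\Delta)=\mathcal C$ and $\mathcal U(\Delta)=\mathcal U$. Let $\rho^*$ be the defect of the transposed plant
$$\dot x=A'x+C'u+C_1'\xi,\qquad z=B_1'x+E_1'u .$$

**Theorem 6.** *For $N=1$, the least order of an admissible uncertainty which realizes the Kalman decomposition is $\max(\rho,\rho^*)$.*

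*Proof.* By Theorem 1, the subspace of Definition 2 for the transposed plant is $\mathcal U^\perp$. Connect this plant to the transpose of $\Delta$, and let $\mathcal R^*$ be the resulting controllable subspace. Then $\mathcal U(\Delta)=(\Pi\mathcal R^*)^\perp$. So $\Delta$ realizes the decomposition exactly when
$$\Pi\mathcal R_\Delta=\mathcal C\quad\text{and}\quad\Pi\mathcal R^*=\mathcal U^\perp .$$
The lower bound follows from Theorem 2.

At order $\max(\rho,\rho^*)$, each equality holds for some $(F,J,K,L)$, by Theorem 2 and the addition of decoupled states. Each is the condition that a matrix polynomial in these data attains its largest possible rank. Both therefore hold outside a proper algebraic set. Since the admissible data have nonempty interior, some admissible uncertainty satisfies both. $\Box$

## 7 Illustrative Examples

### 7.1 Example 1

Consider two identical lags, one of which is driven through the uncertainty:
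$$\dot x_1=-x_1+u,\qquad\dot x_2=-x_2+\xi,\qquad z=u .$$
By Theorem 1, every state is possibly controllable. For a constant $L$, however, the controllable subspace is the line through $(1,L)'$. Hence
$$\mathcal C_0=\{x:|x_2|\le|x_1|\},$$
which is not a subspace. Here $\nu=\rho=1$, and $\Delta(s)=1/(s+2)$ gives $\mathcal C(\Delta)=\mathbf R^2$.

### 7.2 Example 2

For one block, the thresholds in Theorem 4(a) and (b) first differ at $n=5$. Take (12) with $\mu=2$, $a_1=1$ and $b_1=2$, so that $\nu=2$ and $\rho=3$. In the coordinates $(\zeta_1,\zeta_2,x_1^{11},x_1^{12},x_2^{12})$, we have $x_0=(0,0,1,0,1)'$.

If $(\lambda_1,\lambda_2)=(1,2)$, Lemma 4 shows that this state needs order three. If $(\lambda_1,\lambda_2)=(-1,-2)$, the admissible second order uncertainty
$$\Delta(s)=\frac12\begin{bmatrix}1/(s+1)\\-1/(s+2)\end{bmatrix}$$
is enough. Indeed, $u(s)=2(s+1)(s+2)$ gives a polynomial $w(s)$ and $\xi(s)=(s+2,\,-s-1)'$. The remainder theorem then shows that $(x_0,0)\in\mathcal R_\Delta$.

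## 8 Conclusions and Future Research

For one block, the subspace characterization of [11] remains true when the uncertainty is restricted to stable, norm bounded, time invariant systems of order at most $\lfloor(2n-1)/3\rfloor$. At every smaller order it fails for some plant with $n$ states. The exact thresholds have also been found for stable plants and for any number of independent full blocks.

The proofs use the independence of the blocks in Lemmas 1–3. The corresponding question for repeated uncertainty blocks is not settled here.

## References

[1] B. D. O. Anderson and H. M. Hong. Structural controllability and matrix nets. *International Journal of Control*, 35:397–416, 1982.

[2] C. L. Beck and J. C. Doyle. A necessary and sufficient minimality condition for uncertain systems. *IEEE Transactions on Automatic Control*, 44:1802–1813, 1999.

[3] S. P. Bhattacharyya. Generalized controllability, (A,B)-invariant subspaces and parameter invariant control. *SIAM Journal on Algebraic and Discrete Methods*, 4:529–533, 1983.

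[4] J. P. Corfmat and A. S. Morse. Control of linear systems through specified input channels. *SIAM Journal on Control and Optimization*, 14:163–175, 1976.

[5] T. Kailath. *Linear Systems*. Prentice-Hall, 1980.

[6] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

[7] K. Murota. *Matrices and Matroids for Systems Analysis*. Springer, 2000.

[8] K. Murota and T. Soma. Quiver semistability and structured Kalman decompositions for networked linear dynamical systems. arXiv:2608.29871, 2026.

[9] M. Peruzzo, G. Baggio and F. Ticozzi. Obtaining structural network controllability with higher-order local dynamics. arXiv:2504.17417, 2025.

[10] I. R. Petersen. A notion of possible controllability for uncertain linear systems with structured uncertainty. *Automatica*, 45:134–141, 2009.

[11] I. R. Petersen. A Kalman decomposition for possibly controllable uncertain linear systems. *Automatica*, 49:2474–2482, 2013. Theorem numbers refer to arXiv:1108.0488.

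[12] S. H. Wang and E. J. Davison. On the stabilization of decentralized control systems. *IEEE Transactions on Automatic Control*, 18:473–478, 1973.

[13] Y. Zhang and T. Zhou. Structural controllability of a networked dynamic system with LFT parameterized subsystems. arXiv:1806.03479, 2018.
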